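# A Short Proof of the Limit Theorems for Functional Summaries of Persistence Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistence diagrams are often analyzed by turning each diagram into a function and averaging. Berry, Chen, Cisewski-Kehe and Fasy showed that, under a uniform entropy condition, this average is asymptotically Gaussian and the bootstrap gives a valid confidence band for its mean. Their argument quotes the Donsker and bootstrap theorems for empirical processes. We give a short, self-contained proof under the same entropy condition. A single inequality reduces both the sample and the bootstrap sample to finitely many coordinates. Exact coverage also requires that the norm of the Gaussian limit have no atoms, which we deduce in a few lines from the triangle inequality and Fatou's lemma. For Lipschitz summaries of one variable, such as landscapes and silhouettes, a variance calculation replaces the entropy argument altogether.

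## 1 Introduction

Topological data analysis describes a dataset through features, such as components and loops, that appear and disappear as a scale parameter changes. The persistence diagram records these features. Since diagrams do not form a vector space, it is common to replace each one by a function and then to estimate the mean function (Chazal et al., 2013, 2014; Bubenik, 2015).

Berry et al. (2018) treat all such *functional summaries* together. Their main result is a functional central limit theorem with an accompanying bootstrap confidence band (their Propositions 2 and 3). This article reproves that result, together with their law of large numbers and their corollary on generalized landscapes. Two examples show what the proof has to handle.

**Example: Landscapes.** A persistence landscape is a 1-Lipschitz function of one variable. Its variance vanishes outside the range of the features, so a band over the whole domain cannot rely on a positive lower bound for the variance.

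**Example: Generalized Landscapes.** A generalized landscape replaces the triangles of a landscape by truncated kernels. With a Gaussian kernel the truncation creates jumps, so a proof cannot rely on continuous paths either.

**Main Contributions.** The proof rests on two lemmas. Lemma 1 approximates the sample process and the bootstrap process by their values on one finite grid. It comes from the classical chaining bound, put in a form that controls its own random radius and passes to the bootstrap in one line. Lemma 2 shows that a centered Gaussian measure gives no mass to a sphere of positive radius about the origin. That fact is known, but we have not seen its proof elsewhere. The only limit theorems we use are the strong law of large numbers and the central limit theorem in $\mathbb R^m$.

## 2 Functional Summaries of Persistence Diagrams

### 2.1 Modeling a sample of diagrams

Let $\mathbb T\subset\mathbb R^d$ be compact, and let $\|\cdot\|$ be the supremum norm on the space $\ell^\infty(\mathbb T)$ of bounded functions. A functional summary assigns to each diagram $\mathsf D$ a function $F=\mathbb F(\mathsf D;\cdot)$ on $\mathbb T$. Write $\mathcal B_F$ for the set of these functions. As in Berry et al. (2018), we assume throughout that $\|F\|\le\bar U$ for all $F\in\mathcal B_F$.

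Let $\mathsf D_1,\mathsf D_2,\dots$ be independent diagrams with law $P$ and summaries $F_1,F_2,\dots$, and let $P_n$ be the empirical law of the first $n$. Set
$$
\bar F(t)=\mathbb EF_1(t),\qquad \hat F_n=\frac1n\sum_{i=1}^nF_i,\qquad G_n=\sqrt n\,(\hat F_n-\bar F),\qquad \Gamma(s,t)=\operatorname{Cov}(F_1(s),F_1(t)).
$$
The bootstrap process is $G_n^*=\sqrt n\,(\hat F_n^*-\hat F_n)$, where $\hat F_n^*$ is the mean summary of $n$ independent draws from $P_n$.

Let $\mathcal W$ be the class of maps $\mathbb F_t=\mathbb F(\cdot\,;t)$, $t\in\mathbb T$. Let $N(\epsilon)$ be the supremum, over finitely supported laws $Q$, of the least number of $L_2(Q)$-balls of radius $\epsilon\bar U$ that cover $\mathcal W$. The *uniform entropy condition* is
$$
\int_0^1\sqrt{\log N(\epsilon)}\,d\epsilon<\infty. \tag{1}
$$

**Remark 1 (Measurability).** Berry et al. leave measurability implicit. We take $\mathbb F$ to be jointly measurable and all probability spaces to be complete. The supremum over $t\in\mathbb T$ of a jointly measurable function is then measurable, by the measurable projection theorem. Convergence in distribution in $\ell^\infty(\mathbb T)$ has its usual meaning: outer expectations of bounded continuous functionals converge.

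### 2.2 Review: Existing Proofs

The shortest complete argument we know of has three parts.

**The Gaussian limit.** Berry et al., like Chazal et al. (2013), quote the theorem of Koltchinskii (1981) and Pollard (1982) from Kosorok (2008, Theorem 2.5). Its standard proof (van der Vaart and Wellner, 1996, Theorem 2.5.2) combines symmetrization, the chaining method of Dudley (1967), a Glivenko–Cantelli theorem for squared increments, and the asymptotic equicontinuity criterion.

We keep symmetrization and chaining, and prove what we need of them. Feeding a maximal inequality back into the bound on the random radius is an idea found in van der Vaart and Wellner (2011), who use the contraction principle for it. Finite grids are also a classical route to weak convergence (Giné and Nickl, 2016, Section 3.7).

**The bootstrap.** The general theorem is due to Giné and Zinn (1990) and uses Poissonization and multiplier inequalities. Under (1), one can instead use central limit theorems that are uniform in the underlying law (Giné and Zinn, 1991; Sheehy and Wellner, 1992). This second approach is the closest to ours. We borrow its view of resampling as ordinary sampling from $P_n$, which also appears in Bickel and Freedman (1981) and, recently, in Lin and Han (2026).

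**The quantile.** Passing from weak convergence to exact coverage needs continuity of the law of the Gaussian supremum (Tsirelson, 1975; Gaenssler et al., 2007). The proofs we know use convexity inequalities for Gaussian measures or disintegration along lines (Davydov et al., 1998). Chazal et al. (2014) use the anti-concentration inequality of Chernozhukov et al. (2014), and assume that the variance is bounded below. Our Lemma 2 uses only rotation invariance, the device behind Fernique's (1970) integrability theorem.

## 3 Methodology

The propositions and the corollary are numbered as in Berry et al. (2018). All proofs are in Appendix A.

### 3.1 Population quantities

**Proposition 1 (Uniform Convergence).** *If $\mathcal B_F$ is equicontinuous, or if (1) holds, then $\|\hat F_n-\bar F\|\to0$ almost surely.*

**Proposition 2 (Gaussian Limit).** *For every $t\in\mathbb T$,*
$$
G_n(t)\overset{D}{\to}\mathcal N\big(0,\Gamma(t,t)\big),\qquad \int_{\mathbb T}G_n(u)\,du\overset{D}{\to}\mathcal N\Big(0,\iint_{\mathbb T^2}\Gamma(s,u)\,ds\,du\Big).
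$$
*Under (1), $G_n$ converges in distribution in $\ell^\infty(\mathbb T)$ to a tight centered Gaussian process $\mathbb B$ with covariance $\Gamma$. Condition (1) holds whenever all functions in $\mathcal B_F$ are $L$-Lipschitz.*

**Remark 2.** The arXiv text of Berry et al. gives the variance of the integral as $\int\Gamma(t,t)\,dt$, which needs the correction made above. For example, let the diagram be empty or equal to $\{(0,2)\}$, each with probability $1/2$. The area under its first landscape is $0$ or $1$, so it has variance $1/4$, whereas $\int\Gamma(t,t)\,dt=1/6$.

### 3.2 Confidence Bands

Fix $\alpha\in(0,1)$. Given the data, draw $M_n$ independent copies of $\|G_n^*\|$, where $M_n\to\infty$, and let $\hat H_n$ be their empirical distribution function. One may also take $\hat H_n$ to be the exact conditional distribution function. Put
$$
\hat q_n=\inf\{x:\hat H_n(x)\ge1-\alpha\}.
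$$

**Proposition 3 (Coverage).** *Assume (1), and suppose that $\Gamma(t,t)>0$ for some $t$. Then*
$$
\Pr\Big(|\hat F_n(t)-\bar F(t)|\le \hat q_n/\sqrt n\ \text{ for all }t\in\mathbb T\Big)\to1-\alpha .
$$

Berry et al. do not state the nondegeneracy condition, but it cannot be dropped: a deterministic diagram gives coverage $1$.

For the generalized landscape, let the features of $\mathsf D$ have midpoints $x_j$ and half-lifetimes $y_j$. Given a kernel $K$ with $K(0)>0$, set $\kappa(u)=K(u)\mathbf 1\{|u|\le1\}/K(0)$. The generalized landscape of order $\ell$ and bandwidth $h$ is the $\ell$-th largest of the numbers $y_j\kappa((t-x_j)/h)$, the list being padded with zeros.

**Corollary 1.** *Suppose that the number of features and their lifetimes are almost surely bounded by constants. For a Lipschitz kernel and fixed $\ell$ and $h>0$, the generalized landscape satisfies (1). Hence Propositions 1–3 apply to it.*

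The bound on lifetimes is the one that Berry et al. impose in the discussion following their Proposition 1.

## 4 Discussion

Compared with the arguments in Section 2.2, the proof needs no separate Glivenko–Cantelli theorem, contraction principle or tightness criterion. It also needs no bootstrap theorem, uniform Donsker theorem or Gaussian anti-concentration result. The saving is largest for the confidence band.

Under the general condition (1), one classical chaining step remains. Remark 3 removes it, along with symmetrization, for Lipschitz summaries of one variable. We do not address rates of coverage, variable-width bands, or the separate result of Berry et al. on prediction sets.

## Appendix A Proofs

A *rounding map* is a Borel map $\pi:\mathbb T\to\mathbb T$ with finite range.

**Lemma 1.** *Assume (1). For every $\eta>0$ there is a rounding map $\pi$ such that*
$$
\limsup_n\mathbb E\|G_n-G_n\circ\pi\|\le\eta,\qquad \limsup_n\mathbb E\|G_n^*-G_n^*\circ\pi\|\le\eta .
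$$

*Proof.* Rescale so that $\bar U=1/2$, and put $N_k=N(2^{-k-1})$. For every finitely supported $Q$, the set $\mathbb T$ splits into at most $N_k$ *cells* of diameter at most $2^{-k-1}$ for the distance $\|\mathbb F_s-\mathbb F_t\|_{L_2(Q)}$. Define
$$
\psi(x)=18\sum_{k\ge1}\min(\sqrt x,2^{-k})\sqrt{\log (2N_k)},\qquad x\ge0 .
$$
By (1) and the monotonicity of $N$, the series converges uniformly. Thus $\psi$ is continuous, concave and nondecreasing, with $\psi(0)=0$. Fix a rounding map $\pi$, and for any law $Q$ on diagrams let
$$
\Delta(Q)=\sup_{t\in\mathbb T}\int|\mathbb F_t-\mathbb F_{\pi(t)}|\,dQ\ \le1 .
$$

**The inequality.** We claim that, both for $X_i=F_i-F_i\circ\pi$ and for $X_i=|F_i-F_i\circ\pi|$,
$$
\mathbb E\Big\|\frac1{\sqrt n}\sum_{i=1}^n(X_i-\mathbb EX_i)\Big\|\le\psi\big(\mathbb E\Delta(P_n)\big). \tag{2}
$$
Take an independent copy $(X_i')$ of $(X_i)$ and independent fair signs $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$. Jensen's inequality and symmetry give
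$$
\mathbb E\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|\le\mathbb E\Big\|\sum_i\varepsilon_i(X_i-X_i')\Big\|\le2\,\mathbb E\Big\|\sum_i\varepsilon_iX_i\Big\|. \tag{3}
$$
Now fix the sample. The vectors $v(t)=n^{-1/2}(X_1(t),\dots,X_n(t))$ have Euclidean length at most $r=\sqrt{\Delta(P_n)}\le1$, because $X_i^2\le|X_i|$.

For $k\ge1$, take the cells for $Q=P_n$, and group the points $t$ according to the cells that contain $t$ and $\pi(t)$. There are at most $N_k^2$ groups. Let $v_k(t)$ be the value of $v$ at a fixed representative of the group of $t$, and let $v_0=0$. For either choice of $X_i$, the triangle inequality gives $|v(t)-v_k(t)|\le2^{-k}$. Hence $v=\sum_{k\ge1}(v_k-v_{k-1})$, and the $k$-th term takes at most $N_k^4$ values, each of length at most $3\min(r,2^{-k})$.

If $w_1,\dots,w_m$ have length at most $a$, then Jensen's inequality and $\cosh x\le e^{x^2/2}$ give
$$
\mathbb E\max_j|\langle\varepsilon,w_j\rangle|\le\inf_{\lambda>0}\frac1\lambda\log\big(2m\,e^{\lambda^2a^2/2}\big)=a\sqrt{2\log(2m)}.
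$$
Apply this to each term, using $2\log(2N_k^4)\le9\log(2N_k)$, and sum over $k$. The result is
$$
\mathbb E_\varepsilon\sup_t|\langle\varepsilon,v(t)\rangle|\le\tfrac12\psi(\Delta(P_n)).
$$
With (3) and the concavity of $\psi$, this proves (2).

**Three applications.** First take $X_i=|F_i-F_i\circ\pi|$. Then $\Delta(P_n)=\|n^{-1}\sum_iX_i\|$ and $\Delta(P)=\|\mathbb EX_1\|$, so (2) gives
$$
\mathbb E\Delta(P_n)\le\Delta(P)+\psi(1)/\sqrt n. \tag{4}
$$
Next take $X_i=F_i-F_i\circ\pi$ and insert (4) into (2):
$$
\mathbb E\|G_n-G_n\circ\pi\|\le\psi\big(\Delta(P)+\psi(1)/\sqrt n\big). \tag{5}
$$
Finally, (5) holds for every law, with the same $\psi$. Apply it to $P_n$ conditionally on the data, and average using concavity and (4):
$$
\mathbb E\|G_n^*-G_n^*\circ\pi\|\le\psi\big(\Delta(P)+2\psi(1)/\sqrt n\big). \tag{6}
$$

**Choice of the grid.** Choose $k$ with $\psi(2^{-k})\le\eta$. Suppose that $t_1,\dots,t_m$ satisfy $\mathbb E|F_1(t_i)-F_1(t_j)|>2^{-k}$ for all $i\ne j$. By the law of large numbers, the same inequalities hold under some empirical law $Q$. The points then lie in distinct cells for $Q$, so $m\le N_k$.

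Take a maximal such family, and let $\pi(t)$ be the first $t_j$ with $\mathbb E|F_1(t)-F_1(t_j)|\le2^{-k}$. This map is Borel by Fubini's theorem, and $\Delta(P)\le2^{-k}$. Now (5) and (6) prove the lemma. ∎

**Remark 3 (Lipschitz summaries of one variable).** Suppose that $\mathbb T\subset\mathbb R$ and that the summaries are $L$-Lipschitz. Extend them by linear interpolation to the convex hull $[a,b]$ of $\mathbb T$, and choose $\pi$ with $|t-\pi(t)|\le\delta$ for all $t$. The derivative $G_n'$ is a normalized sum of independent centered elements of $L_2[a,b]$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\|G_n-G_n\circ\pi\|^2\le\delta\,\mathbb E\int_a^b|G_n'|^2=\delta\int_a^b\operatorname{Var}F_1'(u)\,du\le\delta(b-a)L^2 .
$$
This holds for every law, and so also for $G_n^*$. In this case, the standard Sobolev estimate above is the entire proof of Lemma 1.

**Lemma 2.** *If $B$ is a centered Gaussian random element of a separable Banach space, then $\Pr(\|B\|=r)=0$ for every $r>0$.*

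*Proof.* Let $B'$ be an independent copy of $B$. Then $B_m=(mB+B')/\sqrt{m^2+1}$ has the same law as $B$, and $B_m\to B$. On the event $A=\{\|B\|=r,\ \|B-B'\|<r\}$, for all large $m$,
$$
\|mB+B'\|\ge mr+\big(r-\|B-B'\|\big)>r\sqrt{m^2+1},
$$
because $\sqrt{m^2+1}-m\to0$. So $\|B_m\|>r$ eventually, both on $A$ and on the disjoint event $\{\|B\|>r\}$. By Fatou's lemma,
$$
\Pr(A)+\Pr(\|B\|>r)\le\liminf_m\Pr(\|B_m\|>r)=\Pr(\|B\|>r),
$$
and therefore $\Pr(A)=0$. By separability, the sphere of radius $r$ is a countable union of Borel sets $C$ of diameter less than $r$. Each of them satisfies $\Pr(B\in C)^2\le\Pr(A)=0$. ∎

**Proof of Proposition 1.** An equicontinuous class on a compact set has a common modulus of continuity $\omega$, which $\hat F_n$ and $\bar F$ inherit. The strong law at the points of a finite $\delta$-net gives $\limsup_n\|\hat F_n-\bar F\|\le2\omega(\delta)$ almost surely. Let $\delta\to0$ along a sequence.

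Under (1), Lemma 1 gives $\mathbb E\|G_n\|=O(1)$, since $G_n\circ\pi$ has finitely many coordinates, each centered with variance at most $\bar U^2$. Hence $\sum_k\mathbb E\|\hat F_{k^3}-\bar F\|<\infty$, which gives almost sure convergence along the cubes. The bound $\|\hat F_n-\hat F_m\|\le2\bar U(n-m)/n$ for $m\le n$ extends it to all $n$. ∎

**Proof of Proposition 2.** The first two assertions are the central limit theorem for the bounded variables $F_i(t)$ and $\int F_i$. The variance of $\int F_i$ is $\iint\Gamma$ by Fubini's theorem. In the Lipschitz case, $\|\mathbb F_s-\mathbb F_t\|_{L_2(Q)}\le L|s-t|$ for every $Q$, so $N(\epsilon)=O(\epsilon^{-d})$ and (1) holds. Now assume (1).

**Construction of the limit.** Let $\pi_k$ be given by Lemma 1 with $\eta=2^{-k}$. Let $(Z(t))_{t\in\mathbb T}$ be any centered Gaussian family with covariance $\Gamma$; no path regularity is required. By the multivariate central limit theorem, the finite-dimensional laws of $G_n$ converge to those of $Z$. Fatou's lemma for convergence in distribution then gives
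$$
\mathbb E\|Z\circ\pi_k-Z\circ\pi_l\|\le\liminf_n\mathbb E\|G_n\circ\pi_k-G_n\circ\pi_l\|\le2^{-k}+2^{-l},
$$
and likewise $\mathbb E|Z(t)-Z(\pi_k(t))|\le2^{-k}$ for each $t$.

The bounds for $l=k+1$ are summable, so almost surely $Z\circ\pi_k$ converges uniformly to a limit $\mathbb B$. This limit satisfies $\mathbb E\|\mathbb B-Z\circ\pi_k\|\le2^{-k}$, and $\mathbb B(t)=Z(t)$ almost surely for each $t$. Each $Z\circ\pi_k$ is a centered Gaussian vector in a finite-dimensional subspace of $\ell^\infty(\mathbb T)$. Hence $\mathbb B$ is a centered Gaussian element of the closed span of these subspaces, which is separable. In particular, $\mathbb B$ is tight.

**Convergence.** Let $\varphi$ be bounded and 1-Lipschitz on $\ell^\infty(\mathbb T)$. Then $|\varphi(G_n)-\varphi(G_n\circ\pi_k)|\le\|G_n-G_n\circ\pi_k\|$, while $\mathbb E\varphi(G_n\circ\pi_k)\to\mathbb E\varphi(Z\circ\pi_k)$. Therefore
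$$
\limsup_n|\mathbb E\varphi(G_n)-\mathbb E\varphi(\mathbb B)|\le2^{-k}+2^{-k}, \tag{7}
$$
whether $\mathbb E\varphi(G_n)$ is read as an outer or an inner expectation. Let $k\to\infty$. Every bounded continuous functional is both an increasing and a decreasing limit of bounded Lipschitz functionals, so the convergence extends to all of them. ∎

**Proof of Proposition 3.** Let $H$ be the distribution function of $\|\mathbb B\|$. It has no jump in $(0,\infty)$ by Lemma 2, and none at $0$ because some $\mathbb B(t)$ has positive variance. By Proposition 2, $\Pr(\|G_n\|\le x)\to H(x)$ for every $x$.

**The bootstrap law.** Given the data, $G_n^*\circ\pi_k$ is a normalized sum of independent, identically distributed, centered and uniformly bounded vectors of fixed dimension. By the strong law, their covariance matrix converges almost surely to that of $Z\circ\pi_k$. Lindeberg's central limit theorem shows that the conditional law of $G_n^*\circ\pi_k$ converges almost surely to the law of $Z\circ\pi_k$.

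Repeat the argument for (7), now with bounded convergence and the second bound in Lemma 1. For every bounded Lipschitz $g:\mathbb R\to\mathbb R$, it gives
$$
\mathbb E\,\Big|\,\mathbb E\big[g(\|G_n^*\|)\mid\mathsf D_1,\dots,\mathsf D_n\big]-\mathbb Eg(\|\mathbb B\|)\Big|\to0 .
$$
Squeeze the indicator of $(-\infty,x]$ between such functions. Since $H$ is continuous, the conditional distribution function of $\|G_n^*\|$ at $x$ tends to $H(x)$ in probability. So does $\hat H_n(x)$, because its Monte Carlo error is centered with variance at most $1/(4M_n)$.

**Coverage.** For $0<\epsilon<\min(\alpha,1-\alpha)$, choose $a<b$ with $H(a)=1-\alpha-\epsilon$ and $H(b)=1-\alpha+\epsilon$. With probability tending to one, $\hat H_n(a)<1-\alpha<\hat H_n(b)$, and then $a\le\hat q_n\le b$. Thus
$$
H(a)-o(1)\le\Pr(\|G_n\|\le\hat q_n)\le H(b)+o(1).
$$
Let $\epsilon\to0$. ∎

**Proof of Corollary 1.** Discard the null set of diagrams that violate the bounds. The function $\kappa$ has bounded variation, and the $\ell$-th largest entry of a list changes by at most the sum of the absolute changes of the entries. So all summaries have total variation at most a constant $V$. They have compact support, so they are also bounded by $V$.

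For a finitely supported $Q$, let $w(t)\in[0,V]$ be the $Q$-mean of the variation of the summary on $(-\infty,t]$. Then
$$
\|\mathbb F_s-\mathbb F_t\|_{L_2(Q)}^2\le V\,|w(s)-w(t)|.
$$
Cutting $[0,V]$ into equal intervals shows that $N(\epsilon)=O(\epsilon^{-2})$, which implies (1). ∎
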